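\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lag}{\mathrm{Lag}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A necessary and sufficient condition for the ODE of regularized semi-discrete optimal transport to reach zero regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual solutions of entropic semi-discrete optimal transport solve an ordinary differential equation (ODE) in the regularization parameter. We determine when this ODE still holds, with a finite and invertible Hessian, at zero regularization. For an arbitrary source measure and an integrable cost, this happens for almost every choice of target weights if and only if each difference $c(\cdot,y_i)-c(\cdot,y_j)$ has an absolutely continuous law. In particular, for a twisted cost the source density need not be continuous, bounded or bounded below, and its support need not be compact or connected. We then reach every choice of weights for $C^1$ twisted costs and continuous or $BV$ densities bounded above and below on a Lipschitz domain, with no genericity assumption. In both cases the trajectory is $C^1$ on the closed interval and we identify its final velocity. Examples show that this velocity can change without genericity, and can fail to exist for exceptional weights when the density is rough.
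\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal transport (OT) asks for the cheapest coupling of two probability measures. When the target is finitely supported, duality turns this into a convex problem in finitely many variables, which underlies many numerical methods \cite{MT}. Entropic regularization \cite{Cuturi} makes that problem smooth, and one would like to recover the original solution by following the regularized one as the regularization is switched off.

We consider a source $\rho$ on $X$, a target $\mu=\sum_k\mu_k\delta_{y_k}$ on $Y=\{y_1,\dots,y_N\}$, and the problems
\begin{equation}\label{primal}
\min_{\gamma\in\Pi(\rho,\mu)}\ t\int_{X\times Y}c\dd\gamma+(1-t)\,\mathrm{Ent}(\gamma\,|\,\rho\otimes\sigma),\qquad t\in[0,1].
\end{equation}
Here $\Pi(\rho,\mu)$ is the set of couplings, $\sigma$ the counting measure and $\mathrm{Ent}$ the relative entropy. The dual solution $\psi(t)\in\R^N$ is explicit at $t=0$ and solves the unregularized problem at $t=1$.

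Differential equations for such curves appear in the discrete setting in \cite{CSM,HNP}. In the semi-discrete setting with quadratic cost, Altschuler, Niles-Weed and Stromme \cite{ANS} showed that the potentials converge faster than linearly in the regularization. They assume a positive density on a connected domain and a continuity condition at the cell interfaces. Delalande \cite{Del} derived the ODE for that cost and obtained a power rate for H\"older densities on convex domains. Nenna, Omarov and Pass \cite{NOP} characterized $\psi$ on $[0,1)$ by a Cauchy problem for general costs. Their extension to $t=1$ \cite[Propositions 3.5 and 3.6]{NOP} assumes a compact convex domain, a H\"older density bounded above and below, a twisted $C^2$ cost, and two genericity conditions on $Y$. The sequel \cite{CNOP} treats other variational problems, with an ODE on $[0,1)$ and continuity at $t=1$.

Our main result, Theorem \ref{thm:ae}, replaces these hypotheses by one condition and proves that it is necessary. The ODE holds on $[0,1]$, with continuous coefficients and a uniformly invertible Hessian along the trajectory, for almost every $\mu$ \emph{if and only if} all differences $c(\cdot,y_i)-c(\cdot,y_j)$, $i\ne j$, have absolutely continuous laws under $\rho$. Then $\psi(t)=t\psi(1)+o(1-t)$ for almost every $\mu$. This covers arbitrary densities, costs such as $|x-y|$ that are not twisted everywhere, and even some fractal sources. The words ``almost every'' cannot be removed.

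Our second result, Theorem \ref{thm:every}, concerns \emph{every} $\mu$ and contains the setting of \cite{NOP}. It removes both genericity conditions, lowers the regularity of the cost to $C^1$, and allows nonconvex domains and continuous or $BV$ densities. We also correct the value $\psi'(1)=0$ stated in \cite{NOP}: under the hypotheses of that paper, $\psi'(1)=\psi(1)$ (Remark \ref{rem:rate}). Our remainders are qualitative, and we do not improve the power rate of \cite{Del} in its own setting.

Three ingredients are borrowed. The representation of log-sum-exp by Gumbel noise comes from discrete choice theory \cite{McF}; see \cite{GS,TSK} for its role in OT. The rescaling of the dual problem around the unregularized solution is the one used in \cite{ANS}. Bounding the Hessian from below through cuts and an $L^1$ Poincar\'e inequality is an idea of Kitagawa, M\'erigot and Thibert \cite{KMT} for the unregularized problem. The main new steps are Lemma \ref{lem:null}, which uses the matrix-tree theorem to show that $\psi(1)$ avoids any given null set for almost every $\mu$, and the proof of necessity.

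\paragraph{Overview of the paper}
Section \ref{sec:theory} introduces the ODE, proves an explicit strong convexity bound, and reduces the behavior at $t=1$ to a second-order expansion of the unregularized functional. Section \ref{sec:ODE} proves the two main theorems. Section \ref{sec:ex} gives examples marking their limits. One technical proof is placed in Appendix \ref{app}.

\section{The entropic problem and its ODE}\label{sec:theory}

Throughout, $(X,\rho)$ is a probability space, $N\ge2$, and the functions $c_i:=c(\cdot,y_i)\colon X\to\R$ are $\rho$-integrable. The weights $\mu$ range over the open simplex $\Delta$, which carries the Lebesgue measure $\mathrm d\mu_1\cdots\mathrm d\mu_{N-1}$. We write $\underline\mu:=\min_k\mu_k$ and $E:=\mathbf 1^\perp\subset\R^N$. The following hypotheses are in force only when stated.
\begin{itemize}
\item[(H1)] For all $i\neq j$, the law of $c_i-c_j$ under $\rho$ has a density $p_{ij}\in L^1(\R)$.
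\item[(H2)] $\rho$ is absolutely continuous on $\R^n$, and there is $C_P$ such that every bounded Lipschitz function $\varphi$ satisfies
$\int|\varphi-\int\varphi\dd\rho|\dd\rho\le C_P\int|\nabla\varphi|\dd\rho$.
\end{itemize}
Up to a term independent of $\psi$, the dual of \eqref{primal} for $t<1$ is
\begin{equation}\label{dual}
\boxed{\ \min_{\psi\in E}\ \Phi(\psi,t):=(1-t)\int_X\log\sum_{k=1}^N e^{\frac{\psi_k-tc_k}{1-t}}\dd\rho-\langle\psi,\mu\rangle .\ }
\end{equation}
Set $\pi_i:=e^{(\psi_i-tc_i)/(1-t)}/\sum_ke^{(\psi_k-tc_k)/(1-t)}$. Then
\begin{equation}\label{derivs}
\partial_{\psi_i}\Phi=\int\pi_i\dd\rho-\mu_i,\qquad
\langle h,\nabla^2_\psi\Phi\,h\rangle=\frac1{1-t}\sum_{i<j}(h_i-h_j)^2\int\pi_i\pi_j\dd\rho .
\end{equation}
Hessians are always inverted on $E$.

\subsection{Preliminary results on the dual functional}

The first lemma is the characterization \cite[Theorem 3.1]{NOP}. We check that it needs only integrability.

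\begin{lem}\label{lem:cauchy}
For $t\in[0,1)$, problem \eqref{dual} has a unique solution $\psi(t)$. The curve $\psi$ is the only $C^1$ solution $[0,1)\to E$ of
\begin{equation}\label{cauchy}
\boxed{\ \nabla^2_\psi\Phi(\psi(t),t)\,\psi'(t)+\partial_t\nabla_\psi\Phi(\psi(t),t)=0,\qquad
\psi_i(0)=\log\mu_i-\frac1N\sum_k\log\mu_k .\ }
\end{equation}
\end{lem}
\begin{proof}
The Hessian is positive definite on $E$ by \eqref{derivs}, and
\begin{equation}\label{coercive}
\Phi(\psi,t)\ge\underline\mu\,(\max_k\psi_k-\min_k\psi_k)-\sum_k\|c_k\|_{L^1(\rho)} .
\end{equation}
So there is a unique minimizer. Locally uniformly in $\psi$ and $t<1$ we have $|\partial_t\pi_i|\le C(1+\sum_k|c_k|)$. Hence $\nabla_\psi\Phi$ is $C^1$, and the implicit function theorem gives \eqref{cauchy}. Conversely, the ODE says that $\nabla_\psi\Phi$ is constant along the curve, and the initial condition makes this constant zero.
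\end{proof}

The weights enter \eqref{cauchy} only through $\psi(0)$, and $\mu\mapsto\psi(0)$ is a diffeomorphism $\Delta\to E$. Thus ``almost every $\mu$'' means ``almost every trajectory''. Write
\[
H(t):=\nabla_\psi^2\Phi(\psi(t),t),\qquad b(t):=\partial_t\nabla_\psi\Phi(\psi(t),t).
\]

\begin{defn}[Regular weights]
We call $\mu\in\Delta$ \emph{regular} if $H(t)$ and $b(t)$ have finite limits $H(1)$ and $b(1)$ as $t\to1$, and $H(1)$ is positive definite on $E$.
\end{defn}

For regular $\mu$, the curve $\psi$ extends to $C^1([0,1])$, the equation $H\psi'+b=0$ holds on all of $[0,1]$, and $H$ is uniformly positive definite on $E$.

Near $t=1$ we use the variables $\eps=(1-t)/t$ and $v=\psi/t$. Define
\[
K_\eps(v):=\eps\int\log\sum_ke^{(v_k-c_k)/\eps}\dd\rho,\qquad K_0(v):=\int\max_k(v_k-c_k)\dd\rho ,
\]
so that $\Phi(\psi,t)=t\,(K_\eps(v)-\langle v,\mu\rangle)$. For $\eps>0$, let $v_\eps=v_\eps(\mu)$ minimize $K_\eps-\langle\cdot,\mu\rangle$ on $E$. The map $\mu\mapsto v_\eps(\mu)$ is a diffeomorphism $\Delta\to E$ with inverse $\nabla K_\eps$. With a dot for $\mathrm d/\mathrm d\eps$,
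\begin{equation}\label{dictionary}
\psi(t)=tv_\eps,\quad \psi'(t)=v_\eps-\frac{\dot v_\eps}t,\quad H(t)=\frac{\nabla^2K_\eps(v_\eps)}t,\quad
\nabla^2K_\eps(v_\eps)\dot v_\eps=-(\partial_\eps\nabla K_\eps)(v_\eps).
\end{equation}
We have $K_0\le K_\eps\le K_0+\eps\log N$. Together with \eqref{coercive}, this shows that $v_\eps$ stays bounded as $\eps\to0$ and that its limit points minimize $K_0-\langle\cdot,\mu\rangle$. When this minimizer is unique in $E$ we denote it by $v_0(\mu)$, and then $v_\eps(\mu)\to v_0(\mu)$.

The Laguerre cell $\Lag_i(v)$ is the set of $x\in X$ where $k\mapsto v_k-c_k(x)$ is maximal at $i$. Under (H1) the cells overlap in $\rho$-null sets. By dominated convergence, $K_0$ is then $C^1$, with $\partial_iK_0(v)=\rho(\Lag_i(v))$.

Finally, the Hessian of $K_\eps$ is a weighted graph Laplacian:
\begin{equation}\label{laplacian}
\langle h,\nabla^2K_\eps(v)h\rangle=\sum_{i<j}w_{ij}(h_i-h_j)^2,\qquad w_{ij}=w_{ij}^\eps(v):=\frac1\eps\int\pi_i\pi_j\dd\rho .
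\end{equation}
Let $\Lambda(r):=1/(1+e^{-r})$ and $\ell_\eps(r):=\eps^{-1}\Lambda'(r/\eps)$, so that $(\ell_\eps)$ is an approximate identity. With $f_k:=v_k-c_k$ and $i\ne j$,
\begin{equation}\label{logistic}
\pi_i=(\pi_i+\pi_j)\,\Lambda\Big(\frac{f_i-f_j}\eps\Big),\qquad \frac{\pi_i\pi_j}\eps=(\pi_i+\pi_j)^2\,\ell_\eps(f_i-f_j).
\end{equation}

\subsection{Uniform strong convexity on $[0,1)$}

The next bound does not use the twist condition. We need it only for Theorem \ref{thm:every}.

\begin{thm}\label{thm:convex}
Assume (H2), and let every $c_i-c_j$ be $L$-Lipschitz on $\R^n$. For $\eps>0$, $v,h\in\R^N$ and $\widehat\mu:=\nabla K_\eps(v)$,
\begin{equation}\label{var}
\Var_{\widehat\mu}(h)\le(N-1)\big(\eps+\tfrac12LC_P\big)\,\langle h,\nabla^2K_\eps(v)h\rangle .
\end{equation}
Consequently, for all $\mu\in\Delta$, $t\in[0,1)$ and $h\in E$,
\[
\langle h,H(t)h\rangle\ge\frac{\underline\mu\,|h|^2}{(N-1)\big(1-t+\frac12tLC_P\big)} .
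\]
\end{thm}
\begin{proof}
For $S\subset\{1,\dots,N\}$, put $\varphi=\sum_{i\in S}\pi_i$, $m_S=\int\varphi\dd\rho=\widehat\mu(S)$ and
$W_S=\sum_{i\in S,\,j\notin S}w_{ij}=\eps^{-1}\int\varphi(1-\varphi)\dd\rho$. Since
\[
\nabla\varphi=-\frac1\eps\sum_{i\in S,\,j\notin S}\pi_i\pi_j\nabla(c_i-c_j)\quad\text{a.e.},
\]
we have $\int|\nabla\varphi|\dd\rho\le LW_S$. By (H2),
\[
m_S(1-m_S)=\int\varphi(1-\varphi)\dd\rho+\int(\varphi-m_S)(\varphi-\tfrac12)\dd\rho\le\big(\eps+\tfrac12LC_P\big)W_S .
\]
Relabel so that $h_1\le\dots\le h_N$, and set $a_k=h_{k+1}-h_k\ge0$ and $S_k=\{k+1,\dots,N\}$. Then $h=h_1\mathbf 1+\sum_{k<N}a_k\mathbf 1_{S_k}$, and the Cauchy--Schwarz inequality gives
$\Var_{\widehat\mu}(h)\le(N-1)\sum_ka_k^2\,m_{S_k}(1-m_{S_k})$. Also
\[
\sum_ka_k^2W_{S_k}=\sum_{i<j}w_{ij}\sum_{i\le k<j}a_k^2\le\sum_{i<j}w_{ij}(h_j-h_i)^2 .
\]
These three inequalities prove \eqref{var}. For $h\in E$ we have $\Var_{\widehat\mu}(h)\ge(\min_k\widehat\mu_k)|h|^2$, because $|h-a\mathbf 1|\ge|h|$ for all $a\in\R$. The last claim follows from \eqref{dictionary}, and by continuity at $t=0$.
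\end{proof}

\subsection{Rescaling near $t=1$}

Let $G=(G_1,\dots,G_N)$ have independent centered Gumbel coordinates: $\mathbb P(G_k\le r)=\exp(-e^{-r-\gamma_0})$, where $\gamma_0$ is Euler's constant. Then $\mathbb EG=0$, and the density $g$ of $G$ is a positive Schwartz function. Multiplying distribution functions shows that $\max_k(a_k+G_k)$ has the law of $\log\sum_ke^{a_k}+G_1$. Hence
\begin{equation}\label{gumbel}
K_\eps(v)=\mathbb E\,K_0(v+\eps G).
\end{equation}
So $K_\eps$ is a mollification of $K_0$, and an expansion of $K_0$ at one point controls all coefficients of the ODE.

\begin{thm}\label{thm:blowup}
Let $\mu\in\Delta$ and $v_0\in E$. Suppose that for every $h\in\R^N$ the quotient
\begin{equation}\label{Qeps}
Q_\eps(h):=\frac{K_0(v_0+\eps h)-K_0(v_0)-\eps\langle\mu,h\rangle}{\eps^2}
\end{equation}
has a finite limit $Q(h)$ as $\eps\downarrow0$, and that $Q>0$ on $E\setminus\{0\}$. Then $J(z):=\mathbb E\,Q(z+G)$ has a unique minimizer $z_*$ on $E$, the weights $\mu$ are regular, and
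\[
\psi(1)=v_0,\qquad\psi'(1)=\psi(1)-z_*,\qquad H(1)=\nabla^2J(z_*).
\]
If $Q$ is a quadratic form, then $z_*=0$ and $H(1)=\nabla^2Q$.
\end{thm}
\begin{proof}
\emph{Step 1: a uniform bound.} The functions $Q_\eps$ are convex and invariant under translation by multiples of $\mathbf 1$. By convexity they converge locally uniformly. So they are uniformly bounded on the unit sphere for $\eps\le\eps_0$, for some $\eps_0>0$. For $\eps\ge\eps_0$ they are bounded there by $2/\eps_0$, since $K_0$ is $1$-Lipschitz. The identity $Q_\eps(rh)=r^2Q_{r\eps}(h)$, $r>0$, now shows that $Q$ is positively $2$-homogeneous and that
\begin{equation}\label{growth}
|Q_\eps(h)|\le C|h|^2\qquad\text{for all }\eps>0,\ h\in\R^N .
\end{equation}

\emph{Step 2: convergence of the coefficients.} Put $\tilde g(\xi):=-Ng(\xi)-\langle\xi,\nabla g(\xi)\rangle$ and
\[
J_\eps(z):=\int Q_\eps(\xi)g(\xi-z)\dd\xi,\qquad\tilde J_\eps(z):=\int Q_\eps(\xi)\tilde g(\xi-z)\dd\xi .
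\]
Both kernels are Schwartz functions. By \eqref{growth} and dominated convergence, $J_\eps$ and $\tilde J_\eps$ converge locally uniformly with all derivatives, and the limit of $J_\eps$ is $J$. With $R(a):=K_0(a)-K_0(v_0)-\langle\mu,a-v_0\rangle$, formula \eqref{gumbel} and $\mathbb EG=0$ give
\[
K_\eps(v)=K_0(v_0)+\langle\mu,v-v_0\rangle+\int R(a)\,\eps^{-N}g\Big(\frac{a-v}\eps\Big)\dd a .
\]
At $v=v_0+\eps z$ the integral equals $\eps^2J_\eps(z)$, and its derivative in $\eps$ at fixed $v$ equals $\eps\tilde J_\eps(z)$. Differentiating in $z$,
\begin{equation}\label{scaled}
\nabla^2K_\eps(v_0+\eps z)=\nabla^2J_\eps(z),\qquad(\partial_\eps\nabla K_\eps)(v_0+\eps z)=\nabla\tilde J_\eps(z).
\end{equation}
Moreover, $z_\eps:=(v_\eps-v_0)/\eps$ minimizes $J_\eps$ on $E$.

\emph{Step 3: the limit problem.} Jensen's inequality gives $J\ge Q$, so $J$ is coercive on $E$. Let $h\in E\setminus\{0\}$. Since $Q$ is convex, the distribution $\partial_h^2Q$ is a nonnegative tempered measure. It is not zero. Otherwise the continuous function $Q$ would be affine on every line parallel to $h$, contrary to $Q(\pm h)>0=Q(0)$. As $g>0$,
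\[
\langle h,\nabla^2J(z)h\rangle=\int g(\xi-z)\dd(\partial_h^2Q)(\xi)>0\qquad\text{for all }z .
\]
Thus $J$ has a unique minimizer $z_*$ on $E$, and $z_\eps\to z_*$ by convexity and local uniform convergence.

By \eqref{scaled} and \eqref{dictionary}, $H(t)\to\nabla^2J(z_*)$, and $\dot v_\eps=-[\nabla^2J_\eps(z_\eps)]^{-1}\nabla\tilde J_\eps(z_\eps)$ has a limit. That limit is $z_*$, because $z_\eps$ is the average of $\dot v$ over $(0,\eps)$. Hence $\psi(t)\to v_0$, $\psi'(t)\to v_0-z_*$, and $b=-H\psi'$ converges. If $Q$ is a quadratic form, then $J=Q+\mathbb EQ(G)$, which gives the last assertion.
\end{proof}

\section{The ODE characterization on the closed interval}\label{sec:ODE}

\subsection{Almost every target}

\begin{thm}\label{thm:ae}
Let $(X,\rho)$ be any probability space and $c_1,\dots,c_N\in L^1(\rho)$. The following are equivalent.
\begin{itemize}
\item[(i)] Hypothesis (H1) holds.
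\item[(ii)] Almost every $\mu\in\Delta$ is regular.
\item[(iii)] For almost every $\mu\in\Delta$, $\sup_{0\le t<1}\|H(t)\|<\infty$.
\end{itemize}
In this case, for almost every $\mu$, the curve $\psi\in C^1([0,1])$ solves \eqref{cauchy} on $[0,1]$, and $\psi(1)$ is the only solution in $E$ of the unregularized dual problem. Moreover, $K_0$ is twice differentiable at $\psi(1)$ with Hessian $H(1)$, and
\[
\psi'(1)=\psi(1),\qquad\text{so that}\qquad\psi(t)=t\,\psi(1)+o(1-t).
\]
\end{thm}

\begin{rem}[Scope of (H1)]
Let $\rho$ be absolutely continuous on $\R^n$. By the coarea formula, (H1) holds if each $c_i-c_j$ is locally Lipschitz, with almost everywhere nonzero gradient, on an open set of full $\rho$-measure. This includes all integrable twisted $C^1$ costs. For $n\ge2$ it also includes $|x-y|^p$ for every $p>0$, provided $\rho$ has a finite $p$-th moment. Indeed, $c_i-c_j$ is then analytic and nonconstant on the connected set $\R^n\setminus\{y_i,y_j\}$.

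Singular sources are allowed too. If $\rho$ has compact support and $\iint|x-x'|^{-1}\dd\rho\dd\rho<\infty$, then its projection on almost every line is absolutely continuous \cite[Theorem 9.7]{Mat}. For the quadratic cost, (H1) then holds for almost every $Y$.
\end{rem}

We use the theorem of Alexandrov in the form due to Mignot (\cite{Mig}; see also \cite[Theorem 14.25]{Vil}). If $F$ is a finite convex function on an open convex subset of $\R^d$, then at almost every point $a$ it is differentiable, and there is a symmetric matrix $A\succeq0$ with
\begin{equation}\label{mignot}
\sup_{\xi\in\partial F(a+h)}|\xi-\nabla F(a)-Ah|=o(|h|).
\end{equation}
Take the coordinates $u_k=v_k-v_N$ on $E$ and $\mu_k$ on $\Delta$, for $k<N$, and set $F_\eps(u):=K_\eps(u,0)$ for $\eps\ge0$. Then $K_\eps(v)-\langle v,\mu\rangle=F_\eps(u)-\sum_{k<N}u_k\mu_k$. The Legendre transform $F_0^*$ is finite on $\Delta$, and $\partial F_0^*(\mu)$ is the set of unregularized solutions. In particular, $v_0(\mu)$ is defined for almost every $\mu$.

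Applied to $F_0$, Alexandrov's theorem gives an expansion at almost every potential. We need one for almost every $\mu$, and the next lemma makes this transfer.

\begin{lem}\label{lem:null}
Assume (H1). If $Z\subset E$ is Lebesgue null, then so is $\{\mu\in\Delta:v_0(\mu)\in Z\}$.
\end{lem}
\begin{proof}
The matrix $\nabla^2F_\eps$ is the Laplacian \eqref{laplacian} with its last row and column removed. By Kirchhoff's matrix-tree theorem \cite[Chapter II]{Bol}, its determinant is $\sum_T\prod_{ij\in T}w_{ij}$, where $T$ runs over the spanning trees on $\{1,\dots,N\}$. By \eqref{logistic}, $w_{ij}\le(p_{ij}*\ell_\eps)(u_i-u_j)$, with $u_N:=0$. Therefore
\[
\det\nabla^2F_\eps(u)\le\Theta_\eps(u):=\sum_T\prod_{ij\in T}(p_{ij}*\ell_\eps)(u_i-u_j).
\]
For each tree, $u\mapsto(u_i-u_j)_{ij\in T}$ is a linear automorphism of $\R^{N-1}$. In these variables the corresponding term is a tensor product, and $p_{ij}*\ell_\eps\to p_{ij}$ in $L^1(\R)$. Hence $\Theta_\eps$ converges in $L^1(\R^{N-1})$ to $\Theta(u):=\sum_T\prod_{ij\in T}p_{ij}(u_i-u_j)$.

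Let $O\subset E\simeq\R^{N-1}$ be open. Since $v_\eps(\mu)\to v_0(\mu)$ almost everywhere, Fatou's lemma and the change of variables $\mu=\nabla F_\eps(u)$ give
\[
|\{\mu:v_0(\mu)\in O\}|\le\liminf_{\eps\to0}|\{\mu:v_\eps(\mu)\in O\}|=\liminf_{\eps\to0}\int_O\det\nabla^2F_\eps\dd u\le\int_O\Theta\dd u .
\]
As $\Theta$ is integrable, the right side can be made arbitrarily small with $O\supset Z$.
\end{proof}

For the converse, a singular part in the law of $c_i-c_j$ should make $w_{ij}$ blow up. However, a third cell may always separate cells $i$ and $j$, as happens for three collinear targets and the quadratic cost. We must first select a suitable pair. Write $d_k(x,x'):=c_k(x')-c_k(x)$ and
\[
P^{ij}_k(x):=\{x'\in X:d_k(x,x')\le\min(d_i(x,x'),d_j(x,x'))\}.
\]
Call $(i,j,B)$ a \emph{singular triple} if $i\ne j$, $\rho(B)>0$, and the image of $\rho|_B$ under $c_i-c_j$ is singular with respect to Lebesgue measure.

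\begin{lem}\label{lem:pair}
If (H1) fails, there are a singular triple $(i,j,B)$ and $\delta\in(0,1)$ such that $\rho(P_k^{ij}(x))\ge\delta$ for all $x\in B$ and all $k\notin\{i,j\}$.
\end{lem}
\begin{proof}
The Lebesgue decomposition provides a singular triple $(i,j,B)$. Suppose the points $x\in B$ with $\rho(P_k^{ij}(x))>0$ for all $k\notin\{i,j\}$ form a set of positive measure. Then we conclude by shrinking $B$.

Otherwise there are $k\notin\{i,j\}$ and $B'\subset B$ of positive measure with $\rho(P^{ij}_k(x))=0$ on $B'$. By Fubini's theorem, $d_k>\min(d_i,d_j)$ almost everywhere on $B'\times B'$. Exchanging $x$ and $x'$ reverses all signs and gives $d_k<\max(d_i,d_j)$. Thus
\begin{equation}\label{descent}
|d_i-d_k|<|d_i-d_j|\qquad\rho\otimes\rho\text{-a.e. on }B'\times B'.
\end{equation}
Consider the image of $\rho|_{B'}$ under $(c_i-c_j,\,c_i-c_k)$. By \eqref{descent}, any two points $(r,s)$, $(r',s')$ of its support satisfy $|s-s'|\le|r-r'|$. So, almost everywhere on $B'$, $c_i-c_k$ is a $1$-Lipschitz function of $c_i-c_j$. Lipschitz functions map null sets to null sets, and therefore $(i,k,B')$ is a singular triple.

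Repeat the argument with this triple. The index $i$ stays fixed and the sets decrease, so the strict inequality \eqref{descent} prevents the second index from recurring. Hence the procedure stops.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
\emph{(i) implies (ii) and the final assertions.} Let $Z$ be the null set where \eqref{mignot} fails for $F_0$. For almost every $\mu$, \eqref{mignot} holds for $F_0^*$ at $\mu$, with a matrix $A'$, and $u^0:=\nabla F_0^*(\mu)$ lies outside $Z$ by Lemma \ref{lem:null}. Fix such a $\mu$. Since $F_0$ is $C^1$,
\[
\nabla F_0(u^0+h)=\mu+Ah+o(|h|)
\]
with $A$ symmetric and $A\succeq0$. Now $u^0+h\in\partial F_0^*(\nabla F_0(u^0+h))$, so $h=A'Ah+o(|h|)$. Thus $A$ is invertible, hence positive definite. Integrating the expansion of $\nabla F_0$ shows that \eqref{Qeps}, with $v_0=v_0(\mu)$, converges to $\frac12\langle h,\nabla^2K_0(v_0)h\rangle$. This quadratic form is positive on $E\setminus\{0\}$, and Theorem \ref{thm:blowup} applies.

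\emph{(ii) implies (iii)} because $H$ is continuous on $[0,1]$ for regular $\mu$.

\emph{(iii) implies (i).} Suppose (H1) fails. Take the triple and $\delta$ from Lemma \ref{lem:pair}, and relabel so that $(i,j)=(1,2)$. Let $\nu$ be the image of $\rho|_B$ under $c_1-c_2$. Fix $\mu_3,\dots,\mu_N>0$ with sum $\tau<\delta/2$ (if $N=2$, then $\tau=0$). For $m\in(0,1-\tau)$ set $\mu(m):=(m,1-\tau-m,\mu_3,\dots,\mu_N)$. Fix $\eps>0$, evaluate $\pi$ and $w$ at $v=v_\eps(\mu(m))$, and put $s(m):=v_1-v_2$.

\emph{Step 1: $\pi_1+\pi_2\ge1/(N-1)$ on $B$.} Let $x\in B$ and $k\ge3$. For $x'\in P^{12}_k(x)$ and $l=1,2$,
\[
\frac{\pi_l(x')}{\pi_k(x')}=\frac{\pi_l(x)}{\pi_k(x)}\,e^{(d_k(x,x')-d_l(x,x'))/\eps}\le\frac{\pi_l(x)}{\pi_k(x)} .
\]
If $\pi_k(x)\ge\pi_1(x)+\pi_2(x)$, the same inequality therefore holds on $P_k^{12}(x)$, and $\pi_1+\pi_2\le1/2$ there. Then $\tau=\int(1-\pi_1-\pi_2)\dd\rho\ge\delta/2$, a contradiction. So $\pi_k(x)<\pi_1(x)+\pi_2(x)$ for every $k\ge3$, which proves the claim. By \eqref{logistic},
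\begin{equation}\label{w12}
w_{12}\ge q_\eps(s(m)),\qquad q_\eps:=(N-1)^{-2}\,\nu*\ell_\eps .
\end{equation}

\emph{Step 2: the change of variables $m\mapsto s$.} The vector $\eta:=\mathrm dv/\mathrm dm\in E$ satisfies $\nabla^2K_\eps(v)\eta=(1,-1,0,\dots,0)$. Hence
\[
s'(m)=\eta_1-\eta_2=\langle\eta,\nabla^2K_\eps(v)\eta\rangle\ge w_{12}\,s'(m)^2 .
\]
As $\eta\ne0$, it follows that $0<s'(m)\le1/q_\eps(s(m))$. By \eqref{logistic} and Step 1,
\[
m\ge\frac1{N-1}\int\Lambda\Big(\frac{s(m)-r}\eps\Big)\dd\nu(r).
\]
So $s(m)\to-\infty$ as $m\to0$. Symmetrically, $s(m)\to+\infty$ as $m\to1-\tau$. Thus $s$ is a diffeomorphism onto $\R$, with $\mathrm dm/\mathrm ds\ge q_\eps(s)$. For $M>0$, \eqref{w12} now yields
\begin{equation}\label{large}
|\{m:w_{12}>M\}|\ge\int_{\{q_\eps>M\}}q_\eps(s)\dd s .
\end{equation}

\emph{Step 3: concentration.} Let $\beta:=\rho(B)/(N-1)^2$. Since $\nu$ is singular, it is carried by open sets $O$ of arbitrarily small measure. The right side of \eqref{large} is at least $\int_Oq_\eps-M|O|$, and $\int_Oq_\eps\to\beta$ as $\eps\to0$. Consequently
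\[
\Big|\Big\{m:\sup_{0<\eps\le1}w_{12}^\eps\big(v_\eps(\mu(m))\big)>M\Big\}\Big|\ge\beta\qquad\text{for every }M .
\]
Letting $M\to\infty$, the supremum is infinite for a set of $m$ of measure at least $\beta$. It is a lower semicontinuous function of $\mu$, so we may integrate over $\mu_3,\dots,\mu_N$. It is therefore infinite on a subset of $\Delta$ of positive measure. Since $w^\eps_{12}(v_\eps)=-tH_{12}(t)$, (iii) fails.
\end{proof}

\begin{rem}[Uniqueness from the endpoint]
Under (H1), $\nabla K_\eps\to\nabla K_0$ locally uniformly, as for any pointwise convergent family of differentiable convex functions with a differentiable limit \cite[Theorem 25.7]{Roc}. So $\nabla_\psi\Phi$ is continuous up to $t=1$. It is also constant along solutions of the ODE. Hence an $E$-valued solution on $(t_0,1)$ that tends to $\psi(1)$ must coincide with $\psi$: the trajectory is determined by either of its endpoints.
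\end{rem}

\subsection{Every target}

To exclude exceptional weights we need some regularity of the data. We identify $\rho$ with its density, extended by zero to $\R^n$.
\begin{itemize}
\item[(H3)] The density $\rho$ is bounded and has compact support $X\subset\R^n$. The functions $c_i$ are $C^1$ near $X$, and the cost is twisted: $\nabla c_i\ne\nabla c_j$ on $X$ for $i\ne j$.
\item[(H4)] The density $\rho$ is a limit in $L^\infty(\R^n)$ of functions in $BV(\R^n)$.
\end{itemize}
Suppose $X$ is the closure of a bounded connected Lipschitz domain, for instance a convex body, and $\rho$ is bounded above and below on $X$ by positive constants. Then (H2) follows from the usual $L^1$ Poincar\'e inequality. Hypothesis (H4) holds if $\rho$ has bounded variation. It also holds if $\rho$ is continuous on $X$, since $\rho$ is then a uniform limit of polynomials multiplied by $\mathbf 1_X$. In particular, the assumptions of \cite[Proposition 3.6]{NOP} imply (H2)--(H4).

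Second derivatives of $K_0$ are computed in \cite{KMT,GKL,MT} under conditions that exclude degenerate interfaces. Theorem \ref{thm:blowup} needs only a one-sided expansion, which survives such degeneracies.

\begin{proposition}\label{prop:expansion}
Under (H3), hypothesis (H1) holds with bounded densities $p_{ij}$. Assume also (H4), and let $v_0\in E$ and $\mu=\nabla K_0(v_0)$. Then \eqref{Qeps} has a finite limit $Q(h)$ for every $h$, given by \eqref{Qformula} below. The function $Q$ is a quadratic form if the following holds:
\begin{itemize}
\item[(G)] $\mathcal H^{n-1}$-almost every point that lies in more than one cell $\Lag_i(v_0)$ lies in exactly two, and is a continuity point of $\rho\colon\R^n\to\R$.
\end{itemize}
\end{proposition}

The proof reduces to one dimension by slicing and is given in Appendix \ref{app}.

\begin{thm}\label{thm:every}
Assume (H2) and (H3), and let $\mu\in\Delta$ be arbitrary.
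\begin{itemize}
\item[(i)] The unregularized solution $v_0\in E$ is unique, and $\psi$ is Lipschitz on $[0,1]$, with $\psi(1)=v_0$.
\item[(ii)] If (H4) also holds, then $\mu$ is regular. Thus $\psi\in C^1([0,1])$ solves \eqref{cauchy} on $[0,1]$. Moreover,
\[
\psi(t)=t\,\psi(1)+(1-t)z_*+o(1-t),\qquad z_*=\operatorname*{argmin}_{z\in E}\ \mathbb E\,Q(z+G),
\]
with $Q$ as in Proposition \ref{prop:expansion}. Under (G), $z_*=0$.
\end{itemize}
\end{thm}
\begin{proof}
After multiplying the $c_i$ by a cutoff equal to $1$ near $X$, we may assume they are Lipschitz on $\R^n$. Let $v_0\in E$ minimize $K_0-\langle\cdot,\mu\rangle$. By Proposition \ref{prop:expansion}, (H1) holds, so $\nabla K_0(v_0)=\mu$ and $\nabla K_\eps\to\nabla K_0$ locally uniformly. Hence there is a ball in $E$ around $v_0$ on which $\partial_iK_\eps\ge\underline\mu/2$ for all $i$ and all small $\eps$. By \eqref{var}, $K_\eps$ is $\lambda$-strongly convex on this ball, with $\lambda>0$ independent of $\eps$. The limit $K_0$ has the same property, so $v_0$ is unique.

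With $f_k=v_k-c_k$ we have $\partial_\eps\pi_i=-\eps^{-2}\sum_j\pi_i\pi_j(f_i-f_j)$. By \eqref{logistic},
\[
|\partial_\eps\partial_iK_\eps(v)|\le\sum_{j\ne i}\|p_{ij}\|_\infty\int_\R|r|\Lambda'(r)\dd r
\]
for all $v$ and $\eps$. By \eqref{dictionary} and Theorem \ref{thm:convex}, $\dot v_\eps$ is bounded for $\eps\le1$. So $\psi'$ is bounded on $[1/2,1)$, which proves (i).

Under (H4), Proposition \ref{prop:expansion} provides the limit $Q$, and strong convexity gives $Q(h)\ge\lambda|h|^2/2$ on $E$. Theorem \ref{thm:blowup} yields (ii).
\end{proof}

\begin{rem}[The final velocity]\label{rem:rate}
The genericity conditions of \cite{NOP} imply that triple intersections of cells, and intersections of interfaces with $\partial X$, are $\mathcal H^{n-1}$-null. For a density continuous on $X$ this gives (G). Hence $\psi'(1)=\psi(1)$ and $b(1)=-H(1)\psi(1)$ in that setting.

Propositions 3.5--3.6 and Remark 3.7 of \cite{NOP} assert instead that $b(1)=0$ and $\psi'(1)=0$. This cannot hold in general. Replacing $c_k$ by $c_k+a_k$ with $a\in E$ preserves all hypotheses and turns $\psi(t)$ into $\psi(t)+ta$. The rate $o(1-t)$ is correct for $\psi(t)/t$, which is the normalization used in \cite{ANS,Del}.
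\end{rem}

\section{Examples}\label{sec:ex}

In the first two examples $N=2$, the function $c_1-c_2$ has a bounded density $p$ that is positive near $0$, and $\mu_1=\int_{-\infty}^0p$. Then $\psi(1)=0$. The number $\theta_\eps:=(\psi_1(t)-\psi_2(t))/(1-t)$ is the zero of the strictly increasing function
\begin{equation}\label{two}
\theta\mapsto\int_\R\big(\Lambda(\theta-r)-\mathbf 1_{r<0}\big)\,p(\eps r)\dd r .
\end{equation}

\subsection{A non-generic problem in 2-d}
Let $\rho$ be uniform on $[0,1]\times[0,3\pi/2]$, and take $c_1=e^{x_1}\sin x_2$, $c_2=0$ and $\mu=(1/3,2/3)$. The cost is analytic and twisted, and (H2)--(H4) hold. The zero set of $c_1-c_2$ consists of the interior segment $x_2=\pi$ and the boundary segment $x_2=0$. Both contribute equally to $p(0^+)$, while only the first contributes to $p(0^-)$. So $p(0^+)=2p(0^-)$.

As $\eps\to0$, the function \eqref{two} converges to $p(0^-)\big(2\log(1+e^\theta)-\log(1+e^{-\theta})\big)$. The zero of this limit satisfies $e^\theta+e^{2\theta}=1$. Hence
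\[
\psi_1(t)-\psi_2(t)=-(1-t)\log\frac{1+\sqrt5}2+o(1-t).
\]
The ODE holds up to $t=1$, but $z_*\ne0$. Thus the superlinear rate can fail without (G).

\subsection{A rough density in 1-d}
On $X=[-1,1]$ take the quadratic cost with $y_1=-1/4$ and $y_2=1/4$, so that $c_1-c_2=x$. Let
\[
\rho(x)=p(x)=\tfrac12+\tfrac14\operatorname{sgn}(x)\cos\log|x| .
\]
This density is bounded above and below, so (H1)--(H3) hold. Suppose $\psi$ is differentiable at $t=1$, that is, $\theta_\eps\to\theta\in\R$. Passing to the limit in \eqref{two} gives
\[
\frac\theta2+\frac14\operatorname{Re}\big(\eps^{\mathrm i}a(\theta)\big)\to0,\qquad
a(\theta):=\int_0^\infty\big(\Lambda(\theta-r)+\Lambda(-\theta-r)\big)r^{\mathrm i}\dd r .
\]
The left side is periodic in $\log\eps$, so it vanishes identically. This forces $\theta=0$ and $a(0)=0$. But
\[
a(0)=2\int_0^\infty\frac{r^{\mathrm i}}{1+e^r}\dd r=2(1-2^{-\mathrm i})\,\Gamma(1+\mathrm i)\,\zeta(1+\mathrm i)\ne0,
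\]
since the Riemann zeta function has no zero of real part $1$. So $\psi$ is not differentiable at $1$. Hence ``almost every'' cannot be replaced by ``every'' in Theorem \ref{thm:ae}(ii), and (H4) cannot be dropped from Theorem \ref{thm:every}(ii).

\subsection{Dependence on the number of targets}
Let $\rho$ be uniform on $[0,1]$, $y_i=(i-\frac12)/N$ and $c_i=|x-y_i|$, so that $C_P=1/2$ and $L=2$. Take $v=0$ and $h_i=y_i$. As $\eps\to0$, $\widehat\mu$ becomes uniform, $w_{i,i+1}\to1/2$, and the other weights tend to $0$. Therefore
\[
\frac{\Var_{\widehat\mu}(h)}{\langle h,\nabla^2K_\eps(0)h\rangle}\to\frac{(N^2-1)/(12N^2)}{(N-1)/(2N^2)}=\frac{N+1}6 ,
\]
while \eqref{var} gives the bound $(N-1)/2$. So the linear dependence on $N$ in \eqref{var} is optimal.

The smooth, twisted, $1$-Lipschitz costs $(\delta^2+(x-y_i)^2)^{1/2}$ approximate this example as $\delta\to0$. A variance inequality whose constant depends only on the domain, the density bounds and the Lipschitz constant, as used in the proof of \cite[Theorem 2.8]{NOP}, is therefore not available for general costs. Inequality \eqref{var} can take its place in that proof.

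\appendix
\section{Proof of Proposition \ref{prop:expansion}}\label{app}

\begin{proof}
\emph{Step 1: slicing.} At each point of $X$ the finitely many vectors $\nabla(c_i-c_j)$, $i\neq j$, are nonzero, so some direction is orthogonal to none of them. By continuity and compactness, there are finitely many open balls $U_\alpha$ covering $X$, unit vectors $e_\alpha$ and $\kappa>0$ such that
\begin{equation}\label{monotone}
|\partial_{e_\alpha}(c_i-c_j)|\ge\kappa\quad\text{on }U_\alpha,\qquad i\ne j .
\end{equation}
Let $D$ be a line parallel to $e_\alpha$. Each $c_i-c_j$ is strictly monotone on the interval $D\cap U_\alpha$, and the preimage there of a Borel set $S\subset\R$ has length at most $|S|/\kappa$. Since $\rho$ is bounded, Fubini's theorem gives $\rho(\{c_i-c_j\in S\})\le C|S|$. This proves the first assertion.

Now assume (H4). A function in $BV(\R^n)$ restricts to a function of essentially bounded variation on almost every line of a given direction \cite[Section 3.11]{AFP}. The convergence in (H4) also holds in $L^\infty$ on almost every such line. So, on almost every line parallel to $e_\alpha$, the density is essentially bounded by $\|\rho\|_\infty$ and has essential one-sided limits $\rho_\alpha^\pm(x)$ at every point. Choose continuous functions $0\le\chi_\alpha\le1$, compactly supported in $U_\alpha$, with $\sum_\alpha\chi_\alpha=1$ on $X$.

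\emph{Step 2: the remainder.} Let $f_k:=v_{0,k}-c_k$, and let $I(x)$ be the set of indices maximizing $f_k(x)$. Call $x$ a \emph{tie point} if $|I(x)|\ge2$. Fix $h$ and put $\omega:=\max_kh_k-\min_kh_k$. When $I(x)=\{i\}$, define
\[
r_\eps(x):=\max_k\big(f_k(x)-f_i(x)+\eps(h_k-h_i)\big).
\]
Tie points are $\rho$-null and $\mu_i=\rho(\Lag_i(v_0))$, so
\[
Q_\eps(h)=\sum_\alpha\eps^{-2}\int r_\eps\chi_\alpha\rho\dd x .
\]
We have $0\le r_\eps\le\eps\omega$, and $r_\eps(x)>0$ only if $|f_k(x)-f_l(x)|\le\eps\omega$ for some $k\ne l$. By \eqref{monotone}, on almost every line $D$ parallel to $e_\alpha$,
\begin{equation}\label{linebound}
0\le\eps^{-2}\int_Dr_\eps\chi_\alpha\rho\le N^2\omega^2\|\rho\|_\infty/\kappa .
\end{equation}

\emph{Step 3: the limit on a line.} Fix $\alpha$ and a line $D$ as in Step 1, and write $e=e_\alpha$. By \eqref{monotone}, $D\cap U_\alpha$ contains finitely many tie points. Around each tie point $x$ choose an open interval in $D\cap U_\alpha$ on which the $f_k$ with $k\notin I(x)$ stay a fixed distance below the maximum. Choose these intervals disjoint. On the rest of $D\cap\operatorname{supp}\chi_\alpha$, which is compact, the maximizer is unique with a uniform gap. So $r_\eps=0$ there for small $\eps$.

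Near a tie point $x$, only indices in $I(x)$ matter for small $\eps$. Let $i_\pm$ maximize $\pm\partial_ef_k(x)$ over $k\in I(x)$. The derivatives in \eqref{monotone} have constant sign on $U_\alpha$. Hence, on the chosen interval,
\[
(f_k-f_{i_\pm})(x+se)\le-\kappa|s|\qquad\text{for }\pm s>0,\ k\in I(x)\setminus\{i_\pm\}.
\]
It follows that $\eps^{-1}r_\eps(x+\eps se)$ vanishes there when $|s|>\omega/\kappa$. It is bounded by $\omega$ and converges pointwise to
\[
q_{\alpha,x}(s,h):=\max_{k\in I(x)}\big(h_k-h_{i_\pm}+s\,\partial_e(f_k-f_{i_\pm})(x)\big),\qquad\pm s>0 .
\]
Dominated convergence in $s$ gives the limit of the line integral in \eqref{linebound}. The lines meeting $U_\alpha$ are parametrized by a bounded subset of $e_\alpha^\perp$, so \eqref{linebound} allows dominated convergence in the line as well. We obtain
\begin{equation}\label{Qformula}
Q(h)=\sum_\alpha\int_{e_\alpha^\perp}\sum_{x}\chi_\alpha(x)\Big(\rho^-_\alpha(x)\int_{-\infty}^0q_{\alpha,x}(s,h)\dd s+\rho^+_\alpha(x)\int_0^\infty q_{\alpha,x}(s,h)\dd s\Big)\dd\mathcal H^{n-1}(x'),
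\end{equation}
where $x$ runs over the tie points of $(x'+\R e_\alpha)\cap U_\alpha$.

\emph{Step 4: the generic case.} Tie points outside $X$ contribute nothing, since $\rho$ vanishes near them. Almost every line of a given direction misses a given $\mathcal H^{n-1}$-null set. Under (G), we may therefore assume in \eqref{Qformula} that $I(x)=\{i,j\}$ and $\rho_\alpha^\pm(x)=\rho(x)$. Order the two indices so that $a:=\partial_e(f_i-f_j)(x)>0$. The expression in parentheses then equals
\[
\rho(x)\Big(\int_{-\infty}^0(h_i-h_j+as)_+\dd s+\int_0^\infty(h_j-h_i-as)_+\dd s\Big)=\rho(x)\,\frac{(h_i-h_j)^2}{2a}.
\]
Hence $Q$ is a quadratic form.
\end{proof}

\end{document}
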